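# Covariate-Dependent Borrowing Can Collapse the Causal Posterior in Gaussian Process Data Fusion

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal-ICM combines a randomised trial with a possibly confounded observational study through a prior correlation $\rho<1$. Its main safeguard is a variance floor: the observational data remove at most a fraction $\rho^2$ of the trial-only posterior variance. Dimitriou et al. (2026b) suggest letting $\rho$ depend on the covariates. We show how far the safeguard extends, for continuous covariates on a cube and fixed hyperparameters.

Among jointly Gaussian priors that give both surfaces the same continuous, strictly positive definite kernel, the floor $1-\rho(x)^2$ holds for all designs only if $\rho$ is constant. Substituting $\rho(x)$ directly into the model can remove the floor altogether. Take the RBF kernel, a fixed trial, and $n$ observational covariates drawn from a density bounded below. A non-constant subgroup-specific, linear or logistic correlation, however small, then sends the posterior variance of the population average effect to zero at the rate $n^{-1}\exp\{\Theta(\log n/\log\log n)\}$. If the correlation is logistic and the observational regression $\mu$ is an entire function, the causal posterior concentrates at $\mu/\rho$, even against a trial of size $n^{0.99}$. It can become certain of the wrong sign without any confounding. For Matérn kernels of Sobolev order $s$ and correlations of non-integer Hölder order $\beta$, the fastest possible collapse has exact order $n^{-(1-\beta/s)}$ when $\beta<s$, and a floor returns when $\beta>s$.

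## 1 Introduction

A Bayesian analysis of confounded data should remain uncertain about a causal effect however many observations it receives (Gustafson, 2010). Causal-ICM, introduced by Dimitriou et al. (2026a) and developed into a sensitivity analysis by Dimitriou et al. (2026b), has this property. It models the causal surface and the observational regression as Gaussian processes with correlation $\rho$, and the posterior variance of the causal surface never falls below $1-\rho^2$ times its trial-only value. Asiaee and Pal (2026) prove a related ceiling on observational information in a finite-feature model with an additive bias.

An analyst may trust health records more for some patients than for others. The first extension proposed by Dimitriou et al. (2026b, Section 5) is therefore a covariate-dependent correlation $\rho(x)$. Substituting it into their construction gives a spatially varying coregionalisation model of the kind studied by Gelfand et al. (2004). One might expect a floor of $1-\rho(x)^2$, or at worst $1-\sup\rho^2$.

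Two lines of work give reasons for doubt. In spatial regression, a scalar slope can be separated from a Gaussian process error when the regressor lies outside the error's reproducing kernel Hilbert space (Bolin and Wallin, 2024), and Datta and Stein (2025) give smoothness thresholds for confounded random regressors. Analytic kernels also turn local information into global information (Karvonen and Oates, 2026). Our problem differs in that two unknown functions must be separated from a single output. We obtain matching upper and lower rates for this separation. For the RBF kernel we also find what the posterior converges to under a fixed true regression.

Our results are as follows.

1. Causal-ICM is the only Gaussian coupling of two copies of a continuous, strictly positive definite kernel that has the floor $1-\rho(x)^2$.
2. Under direct substitution with the RBF kernel, no non-constant correlation has a positive floor valid for all designs. For common choices of $\rho(x)$ and i.i.d. covariates with density bounded below, the posterior collapses at nearly the parametric rate.
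3. With Matérn kernels and the same sampling, the worst-case rate of collapse is an explicit function of the Hölder smoothness of $\rho$.

Section 2 fixes the setting. Section 3 states these results and gives a modified prior that keeps a pointwise floor. Section 4 works through two examples, and Section 5 discusses limitations. The longer proofs are in Appendix A.

## 2 Notation and Assumptions

The treatment arms are modelled independently, so we consider one arm. Posterior means of treatment effects are differences across arms, and their posterior variances are sums.

Let $\mathcal X=[0,1]^d$. Let $k$ be a continuous, strictly positive definite kernel on $\mathcal X$, with reproducing kernel Hilbert space $\mathcal H$. The trial data are $(x_i,y_i)_{i\le n_{\mathrm e}}$, with $n_{\mathrm e}=0$ allowed. We treat them as fixed numbers; a random trial independent of the observational study is covered by conditioning. The observational data are $(X_j,Y_j)_{j\le n}$. The working likelihood adds independent $\mathcal N(0,\sigma^2)$ errors to $\mu_{\mathrm e}(x_i)$ and $\mu_{\mathrm o}(X_j)$, with $\sigma>0$ fixed.

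For a Borel function $\rho:\mathcal X\to[0,1)$ with $\sup\rho<1$, put
$$\kappa=\sqrt{1-\rho^2},\qquad t=\rho/\kappa .$$
Except in Sections 3.2 and 3.6, the prior is
$$\mu_{\mathrm e}(x)=u_1(x),\qquad \mu_{\mathrm o}(x)=\rho(x)u_1(x)+\kappa(x)u_2(x),\tag{1}$$
where $u_1,u_2$ are independent $\mathcal{GP}(0,k)$. The two surfaces have equal variance and correlation $\rho(x)$ at each $x$. Constant $\rho$ gives Causal-ICM.

A *target* is a probability measure $P$ on $\mathcal X$, and $Pf=\int f\,dP$. Write $m_n(P)$ and $V_n(P)$ for the posterior mean and variance of $P\mu_{\mathrm e}$ given both studies. Write $V_{\mathrm e}(P)$ for its trial-only posterior variance under $\mathcal{GP}(0,k)$. For a point mass at $x$ we write $V_n(x)$ and $V_{\mathrm e}(x)$.

A *design* is a finite list of covariate values, with repeats allowed. Results about random sampling use the following assumptions.

- **A1.** The $X_j$ are i.i.d. with a density bounded below by a positive constant on $\mathcal X$.
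- **A2.** $Y_j=\mu^\star(X_j)+\varepsilon_j$. Given the covariates, the errors are independent and centred, with variances at most $\sigma_\varepsilon^2$.

Under A1 the observational study covers the whole covariate space, so the failures below are not caused by poor overlap.

We write $\|F\|_S=\sup_S|F|$ for a set $S$, and $\|F\|_n^2=n^{-1}\sum_jF(X_j)^2$. A *ball* is a closed Euclidean ball of positive radius inside $\mathcal X$. A function on $\mathcal X$ is *entire* if it extends holomorphically to $\mathbb C^d$. Positive constants $c,C$ do not depend on $n$ and may change between lines.

## 3 Main Results

### 3.1 Preliminaries: A Variational Form of the Posterior

For $v=(f,g)\in\mathcal H^2$, let $Lv=\rho f+\kappa g=\kappa(tf+g)$ and
$$Q_n(v)=\|f\|_{\mathcal H}^2+\|g\|_{\mathcal H}^2+\sigma^{-2}\sum_{i\le n_{\mathrm e}}f(x_i)^2+\sigma^{-2}\sum_{j\le n}Lv(X_j)^2 .$$
Let $Q_n(\cdot,\cdot)$ be the associated inner product. The following form of Gaussian conditioning is standard.

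**Lemma 3.1.** *We have $V_n(P)=\max\{(Pf)^2:Q_n(f,g)\le1\}$. The posterior mean $\hat v$ of $(u_1,u_2)$ satisfies, for all $v=(f,g)\in\mathcal H^2$,*
$$Q_n(\hat v,v)=\sigma^{-2}\sum_iy_if(x_i)+\sigma^{-2}\sum_jY_j\,Lv(X_j).$$

*Proof.* Let $E$ map $v$ to the vector with entries $f(x_i)$ and $Lv(X_j)$. The data have prior covariance $EE^*+\sigma^2I$. Put $G=I+\sigma^{-2}E^*E$, which is the operator of $Q_n$. Both claims follow from the conditioning formulas and the identities
$$I-E^*(EE^*+\sigma^2I)^{-1}E=G^{-1},\qquad E^*(EE^*+\sigma^2I)^{-1}=\sigma^{-2}G^{-1}E^*.\qquad\square$$

### 3.2 The Variance Floor Characterises Causal-ICM

We first ask whether some coupling other than (1) could keep both marginal priors and have the expected floor.

**Theorem 3.2 (Rigidity).** *Let $(\mu_{\mathrm e},\mu_{\mathrm o})$ be any centred, jointly Gaussian pair in which each process has covariance $k$. Let $\rho(x)\in[0,1)$ be their pointwise correlation. Suppose that*
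$$V_n(x)\ge\{1-\rho(x)^2\}V_{\mathrm e}(x)\tag{2}$$
*for every $x$ and all designs of the two studies, including the empty trial. Then $\rho$ is constant and the cross-covariance is $\rho k$.*

*Proof.* Appendix A.1.

The converse is Proposition 3.5 of Dimitriou et al. (2026b). Within this class of priors, their inequality therefore holds for their model and for no other.

### 3.3 When Causal Uncertainty Survives

Under (1), uncertainty about the causal surface survives in a direction $f$ only if a change in $u_2$ can hide that direction from the observational study. Let
$$\mathcal Z=\{(f,g)\in\mathcal H^2:tf+g=0\text{ almost everywhere}\}.$$

**Proposition 3.3 (Limiting variance).**

*(a) If $f\mapsto tf$ is a bounded operator on $\mathcal H$ with norm $M$, then $V_n(P)\ge V_{\mathrm e}(P)/(1+M^2)$ for all targets and designs.*

*(b) Under A1 with a fixed trial, almost surely and for every target,*
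$$V_n(P)\downarrow\max\{(Pf)^2:(f,g)\in\mathcal Z,\ Q_0(f,g)\le1\}.$$

*(c) Among continuous functions $\rho:\mathcal X\to(0,1)$ with the uniform topology, those with $\mathcal Z=\{0\}$ form a residual set.*

*Proof.* Appendix A.2.

For constant $\rho$ we have $1/(1+M^2)=1-\rho^2$, so (a) recovers the known floor. By (b) and (c), every constant correlation has arbitrarily small continuous perturbations under which all causal uncertainty disappears, whatever the kernel. The next two sections show that explicit correlations do this, and how fast.

### 3.4 The RBF Kernel: Collapse at Nearly the Parametric Rate

In this section $k(x,x')=\exp\{-|x-x'|^2/(2\ell^2)\}$, the kernel used in the simulations of Dimitriou et al. (2026b). Other signal variances are obtained by rescaling the outcomes.

**Proposition 3.4 (No uniform floor).** *If $\rho$ is not constant, the infimum of $V_n(x)/V_{\mathrm e}(x)$ over points $x$ and designs of all sizes is zero.*

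*Proof.* Appendix A.3.

This proposition chooses the designs adversarially. Our main theorem uses i.i.d. sampling and requires one of two conditions.

- **C1.** $\rho$ equals a constant $\rho_1$ on some ball, and is bounded away from $\rho_1$ on another.
- **C2.** On some ball $B$, $\rho$ agrees with a function holomorphic on a connected open set $\Omega\subset\mathbb C^d$ containing $B$. This extension has $\rho(z_0)^2=1$ and $\nabla\rho(z_0)\ne0$ at some $z_0\in\Omega$.

Condition C1 covers subgroups defined by thresholds, and smooth local adjustments to a constant. Condition C2 covers every $\rho$ that is a non-constant polynomial on some ball, including linear functions and splines. To see this, restrict the polynomial to a complex line on which it has degree $r\ge1$. If all zeros of $\rho^2-1$ were multiple, $\rho'$ would have at least $r$ zeros counted with multiplicity, which is impossible.

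Condition C2 also covers $\rho(x)=\operatorname{expit}(a+b^\top x)$ with $b\ne0$. Take $\Omega$ to be the complement of the poles. Where $e^{-a-b^\top z}=-2$, we have $\rho=-1$ and $\nabla\rho=-2b$.

**Theorem 3.5 (Collapse).** *Assume A1 and either C1 or C2. Put $\lambda_n=\log n/\log\log n$.*

*(a) Almost surely, for all large $n$, every trial and every target,*
$$V_n(P)\le n^{-1}e^{C\lambda_n}.$$

*(b) Fix the trial and the target. If $\rho$ is real analytic near some point of the support of $P$, then for all large $n$ and every observational design,*
$$V_n(P)\ge n^{-1}e^{c\lambda_n}.$$

*(c) Assume A2, with $\mu^\star=\rho f_0+\kappa g_0$ for entire functions $f_0,g_0$. Let the trial vary with $n$, subject to $n_{\mathrm e}+\sum_iy_i^2=O(n^{1-\eta})$ for some $\eta\in(0,1]$. Then, almost surely,*
$$\sup_P\ \mathbb E\big[\{m_n(P)-Pf_0\}^2\,\big|\,X_1,\dots,X_n\big]\to0 .$$

*Proof.* Appendix A.4.

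Since $e^{C\lambda_n}=n^{o(1)}$, the posterior treats the observational study as almost as informative as a trial of the same size. Under C2 the reason is that analytic continuation around $z_0$ changes the sign of $\kappa$. The observed function $\rho u_1+\kappa u_2$ thus determines $\rho u_1-\kappa u_2$, and hence $u_1$. The proof shows that this continuation amplifies noise by only $n^{o(1)}$.

**Corollary 3.6 (Explicit limits).** *Assume A1, A2 and the trial growth condition of Theorem 3.5(c). Let $\mu^\star$ be entire, as are all polynomials and all elements of $\mathcal H$. Then the posterior of $P\mu_{\mathrm e}$ concentrates in probability at $Pf_0$ in each of the following cases.*

*(i) If $\rho(x)=\operatorname{expit}(a+b^\top x)$ with $b\ne0$, then $f_0=\mu^\star/\rho$.*

*(ii) Suppose $\rho$ takes exactly two values $\sin\theta_1\neq\sin\theta_2$, with $\theta_j\in[0,\pi/2)$, each on a set containing a ball. Then*
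$$f_0=\frac{\sin\{(\theta_1+\theta_2)/2\}}{\cos\{(\theta_1-\theta_2)/2\}}\,\mu^\star .$$

*Proof.* In (i), $1/\rho=1+e^{-a-b^\top x}$ is entire, and we take $g_0=0$. In (ii), take $g_0=\mu^\star\cos\{(\theta_1+\theta_2)/2\}/\cos\{(\theta_1-\theta_2)/2\}$. Then $f_0\sin\theta_j+g_0\cos\theta_j=\mu^\star$ for $j=1,2$. Apply Theorem 3.5(a) and (c). $\square$

Neither limit depends on the trial. For constant $\rho$ and $\mu^\star\in\mathcal H$, Proposition 3.4 of Dimitriou et al. (2026b) bounds the shift away from the trial-only mean by a quantity of order $\rho$. After an arbitrarily small logistic tilt, the limit scales as $1/\rho$. Expressing less trust in the observational data then magnifies their influence.

### 3.5 Matérn Kernels: The Exact Worst-Case Rate

Let $k$ be a Matérn kernel with smoothness $\nu>0$, and put $s=\nu+d/2$. Then $\mathcal H$ is the Sobolev space $H^s(\mathcal X)$, with an equivalent norm (see Kanagawa et al., 2018).

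**Theorem 3.7 (Smoothness and collapse).** *Let $\beta>0$ be a non-integer, and let $C^\beta$ be the Hölder space on $\mathcal X$.*

*(a) If $\beta>s$ and $\rho\in C^\beta$, then $V_n(P)\ge c\,V_{\mathrm e}(P)$ for all targets and designs.*

*(b) If $\beta<s$, $\rho\in C^\beta$ and the trial is fixed, then $V_n(P)\ge c\,n^{-(1-\beta/s)}$ for all $n\ge1$, all targets and all observational designs.*

*(c) If $\beta<s$, every $C^\beta$-neighbourhood of every constant $\rho_0\in(0,1)$ contains a correlation that attains this rate. That is, under A1, for every target with a square-integrable density, almost surely $V_n(P)\le Cn^{-(1-\beta/s)}$ for all large $n$.*

*Proof.* Appendix A.5.

Collapse therefore does not require an analytic kernel, and the smoothness needed to exclude it grows with the dimension. With $\nu=5/2$ and five covariates, a four times continuously differentiable correlation can still remove all causal uncertainty.

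### 3.6 A Prior That Keeps the Pointwise Floor

The order of the two surfaces in (1) is immaterial when $\rho$ is constant. It matters when $\rho$ varies. The reverse order is the one used in multi-fidelity modelling (Kennedy and O'Hagan, 2000; Qian and Wu, 2008).

**Proposition 3.8.** *Under the prior $\mu_{\mathrm o}=u_2$, $\mu_{\mathrm e}=\rho u_2+\kappa u_1$, inequality (2) holds for all designs. Here $V_{\mathrm e}$ is still computed under $\mathcal{GP}(0,k)$.*

*Proof.* Revealing $u_2$ cannot increase the posterior variance. Once it is revealed, the trial observes $u_1(x_i)$ with noise variance $\sigma^2/\kappa(x_i)^2\ge\sigma^2$. The remaining variance of $\kappa(x)u_1(x)$ is therefore at least $\kappa(x)^2V_{\mathrm e}(x)$. $\square$

This is consistent with Theorem 3.2, because $\mu_{\mathrm e}$ now has kernel $\{\rho(x)\rho(x')+\kappa(x)\kappa(x')\}k(x,x')$. The cost is that varying the sensitivity function also varies the prior for the causal surface.

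## 4 Worked Examples

In both examples, $X$ is uniform on $[0,1]$ in both studies and in the target population. Treatment $A$ is assigned by a fair coin in both studies, so there is no confounding. The outcome is
$$Y=A(5X-2)+\varepsilon,\qquad\varepsilon\sim\mathcal N(0,1),$$
and the true average treatment effect is $1/2$. The observational study has $n$ participants and an independent trial has $\lfloor n^{0.99}\rfloor$. Each arm receives prior (1) with an RBF kernel. The strong law gives the trial growth condition, so Corollary 3.6 applies in each arm.

### 4.1 Borrowing in One Subgroup Only

Set $\rho=0$ for $x\le1/2$ and $\rho=0.8$ for $x>1/2$. The factor in Corollary 3.6(ii) is $\tan(\tfrac12\arcsin0.8)=1/2$, so the posterior for the average effect concentrates at $1/4$. The conditional effect is also halved throughout the subgroup in which the analyst asked for no borrowing.

### 4.2 Smoothly Increasing Trust

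Set $\rho(x)=\operatorname{expit}(4x-2)$, which rises from about $0.12$ to $0.88$. The posterior for the average effect concentrates at
$$\int_0^1(5x-2)(1+e^{2-4x})\,dx=\frac12-\frac{3e^2+17e^{-2}}{16}\approx-1.03 .$$
The difference in arm means converges to $+1/2$ in each study, yet the fused posterior probability of a negative effect tends to one.

## 5 Discussion

A pointwise correlation below one does not by itself limit what confounded data say about a causal surface. The floor in Causal-ICM holds because multiplication by a constant preserves $\mathcal H$. When the correlation varies, the prior can identify the causal surface by itself, in a way that has no causal justification. The multiplier bound in Proposition 3.3(a) and the reversed prior in Proposition 3.8 are two ways to prevent this.

The difficulty also arises for additive bias models. Under C1, the proof of Theorem 3.5 uses only that $Lv=\kappa(tf+g)$, with $t$ bounded and $\kappa$ bounded above and away from zero. It therefore applies to $\mu_{\mathrm o}=u_1+w(x)u_2$ with an RBF kernel, when $w$ takes two positive values, each on a set containing a ball. For entire $\mu^\star$ the causal posterior then concentrates at $\mu^\star$, confounding included.

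Our results have several limitations. They concern continuous covariates, zero prior means and fixed hyperparameters. They are asymptotic, and the constants depend on $\rho$, so they do not give the sample size at which collapse becomes visible. Theorem 3.2 concerns the exact factor $1-\rho(x)^2$ and does not exclude weaker floors for other couplings.

Finally, not every non-constant correlation collapses under the RBF kernel. If $\rho(x)=\tanh(a+b^\top x)$, then $t=\sinh(a+b^\top x)$ maps kernel sections into $\mathcal H$. By Proposition 3.3(b) the limiting variance is then positive for each fixed trial, although Proposition 3.4 still rules out a uniform floor. We have not classified the rates for correlations satisfying neither C1 nor C2.

## References

Asiaee, A. and Pal, S. (2026). B-CALM: Bias-limited Bayesian borrowing for RCT-anchored treatment effects under covariate mismatch. arXiv:2607.04036.

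Batenkov, D., Demanet, L. and Mhaskar, H. N. (2019). Stable soft extrapolation of entire functions. *Inverse Problems*, 35, 015011.

Bolin, D. and Wallin, J. (2024). Spatial self-confounding: Smoothness-related estimation bias in spatial regression models. arXiv preprint.

Datta, A. and Stein, M. L. (2025). Consistent infill estimability of the regression slope between Gaussian random fields under spatial confounding. arXiv:2506.09267.

Dimitriou, E., Fong, E., Tarp, J. M., Diaz-Ordaz, K. and Lehmann, B. (2026a). Causal-ICM: A data fusion framework for heterogeneous treatment effect estimation with multi-task Gaussian processes. *Proceedings of Machine Learning Research*, 323, 248–276.

Dimitriou, E., Fong, E., Tarp, J. M., Diaz-Ordaz, K. and Lehmann, B. (2026b). Bayesian nonparametric sensitivity analysis for unmeasured confounding in data fusion. arXiv:2611.37514.

Dupont, T. and Scott, R. (1980). Polynomial approximation of functions in Sobolev spaces. *Mathematics of Computation*, 34, 441–463.

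Gelfand, A. E., Schmidt, A. M., Banerjee, S. and Sirmans, C. F. (2004). Nonstationary multivariate process modeling through spatially varying coregionalization. *Test*, 13, 263–312.

Gustafson, P. (2010). Bayesian inference for partially identified models. *International Journal of Biostatistics*, 6(2), Article 17.

Kanagawa, M., Hennig, P., Sejdinovic, D. and Sriperumbudur, B. K. (2018). Gaussian processes and kernel methods: A review on connections and equivalences. arXiv:1807.02582.

Karvonen, T. and Oates, C. J. (2026). Why not to use the Gaussian kernel. arXiv:2608.26974.

Kennedy, M. C. and O'Hagan, A. (2000). Predicting the output from a complex computer code when fast approximations are available. *Biometrika*, 87, 1–13.

Qian, P. Z. G. and Wu, C. F. J. (2008). Bayesian hierarchical modeling for integrating low-accuracy and high-accuracy experiments. *Technometrics*, 50, 192–204.

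Ransford, T. (1995). *Potential Theory in the Complex Plane*. Cambridge University Press.

Steinwart, I., Hush, D. and Scovel, C. (2006). An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. *IEEE Transactions on Information Theory*, 52, 4635–4643.

Wackernagel, H. (1994). Cokriging versus kriging in regionalized multivariate data analysis. *Geoderma*, 62, 83–92.

## A Proofs

We use two facts repeatedly. First, as every point of a design is replicated more and more often, posterior variances decrease to their values under noiseless observation. The second is a sampling bound.

**Lemma A.1.** *Assume A1 and fix $0<\gamma<1/d$. Almost surely, for all large $n$, every dyadic cube of side $h\ge n^{-\gamma}$ contains at least $cnh^d$ of $X_1,\dots,X_n$.*

*Proof.* There are at most $2n^{\gamma d}$ such cubes. By Chernoff's bound, each count falls below half its mean with probability at most $\exp(-cn^{1-\gamma d})$. Apply a union bound and the Borel–Cantelli lemma. $\square$

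### A.1 Proof of Theorem 3.2

By replication, (2) holds for noiseless observations. Let $Z_{\mathrm e},Z_{\mathrm o}$ be the two processes divided by $\sqrt{k(x,x)}$. Fix $x\ne y$, and let $r=k(x,y)/\sqrt{k(x,x)k(y,y)}$. Write $\rho_x=\rho(x)$ and $R_x=Z_{\mathrm e}(x)-\rho_xZ_{\mathrm o}(x)$. Then $R_x$ is uncorrelated with $Z_{\mathrm o}(x)$ and has variance $1-\rho_x^2$.

**Step 1. Determine the cross-covariance.** Take an empty trial and observe $Z_{\mathrm o}(x),Z_{\mathrm o}(y)$. Inequality (2) says that these observations do not reduce the variance of $R_x$. Hence $R_x$ is uncorrelated with both, and by symmetry so is $R_y$. This is a screening property of the kind familiar in cokriging (Wackernagel, 1994). It gives
$$\operatorname{Cov}\{Z_{\mathrm e}(x),Z_{\mathrm o}(y)\}=\rho_xr,\qquad\operatorname{Cov}(R_x,R_y)=(1-\rho_x\rho_y)r .$$

**Step 2. Add one trial location.** Observe $Z_{\mathrm e}(y)$ as well. The conditional variance of $Z_{\mathrm e}(x)$ is now
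$$\operatorname{Var}(R_x\mid R_y)=1-\rho_x^2-\frac{r^2(1-\rho_x\rho_y)^2}{1-\rho_y^2}=(1-\rho_x^2)(1-r^2)-\frac{r^2(\rho_x-\rho_y)^2}{1-\rho_y^2}.$$
The trial-only variance is $1-r^2$, so (2) forces $r(\rho_x-\rho_y)=0$. By continuity of $k$, we have $r\neq0$ for $y$ near $x$. Thus $\rho$ is locally constant, and hence constant on $\mathcal X$. Step 1 then gives the cross-covariance $\rho k$. $\square$

### A.2 Proof of Proposition 3.3

**(a)** For $v=(f,-tf)$ we have $Lv=0$, so
$$Q_n(v)\le(1+M^2)\Big\{\|f\|_{\mathcal H}^2+\sigma^{-2}\sum_if(x_i)^2\Big\}.$$
Optimise over $f$ in Lemma 3.1.

**(b)** Put $\psi(x)=(\rho(x)k(\cdot,x),\kappa(x)k(\cdot,x))$, so that $Lv(x)=\langle v,\psi(x)\rangle$. Let $S$ be the support of the law of $\psi(X_1)$ in the separable space $\mathcal H^2$. By A1, $\mathcal Z=S^\perp$. Almost surely, every $\psi(X_j)$ lies in $S$, and every open set meeting $S$ is visited infinitely often. We work on this event.

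Since $Q_n=Q_0$ on $\mathcal Z$, the decreasing sequence $V_n(P)$ is at least the stated maximum. Conversely, take maximisers $v_n$ in Lemma 3.1 and a weak subsequential limit $v=(f,g)$. Then
$$(Pf)^2=\lim V_n(P),\qquad Q_0(v)\le1,\qquad\sum_{j\ge1}Lv(X_j)^2\le\sigma^2.$$
If $\langle v,\psi_0\rangle\ne0$ for some $\psi_0\in S$, infinitely many terms of this series would be bounded away from zero. Hence $v\in\mathcal Z$.

**(c)** The map $\rho\mapsto t$ is a homeomorphism onto the open set of positive functions in $C(\mathcal X)$. Suppose $\mathcal Z\ne\{0\}$. After rescaling, there are a ball $B$ with rational centre and radius, an integer $M$, and functions $f,g$ with
$$t=-g/f\ \text{ and }\ |f|\ge1\ \text{ on }B,\qquad\|f\|_{\mathcal H},\|g\|_{\mathcal H}\le M.$$
Bounded subsets of $\mathcal H$ are uniformly bounded and equicontinuous. For fixed $B$ and $M$, all such $t$ therefore share a modulus of continuity on $B$. The functions with a given modulus on $B$ form a closed set. This set has empty interior, as one sees by adding a small, rapid oscillation. Taking the countable union over $B$ and $M$ proves the claim. $\square$

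### A.3 Proof of Proposition 3.4

Choose $x,y$ with $t(x)\ne t(y)$, and a finite set $Z$ avoiding both. By replication we may observe $\mu_{\mathrm e}$ on $Z$ and $\mu_{\mathrm o}$ on $Z\cup\{x,y\}$ without noise. The process $U=t(y)u_1+u_2$ has kernel $\{1+t(y)^2\}k$ and is then known on $Z\cup\{y\}$. Moreover,
$$\{t(x)-t(y)\}u_1(x)=\mu_{\mathrm o}(x)/\kappa(x)-U(x).$$
Let $r_Z$ be the correlation of $u_1(x)$ and $u_1(y)$ given $u_1|_Z$. It follows that, in the noiseless limit,
$$\frac{V_n(x)}{V_{\mathrm e}(x)}\le\frac{1+t(y)^2}{\{t(x)-t(y)\}^2}\,(1-r_Z^2).$$

It remains to make $|r_Z|$ approach one. Parametrise the segment from $y$ to $x$ by arclength $\xi\in[-a,a]$. On this segment,
$$u_1(\xi)=e^{-\xi^2/(2\ell^2)}\sum_{j\ge0}\zeta_j\frac{(\xi/\ell)^j}{\sqrt{j!}}$$
in distribution, with independent standard normal $\zeta_j$. Let $Z$ consist of $N$ distinct points of the segment tending to $0$. The divided differences of $e^{\xi^2/(2\ell^2)}u_1(\xi)$ on $Z$ converge in mean square to nonzero multiples of $\zeta_0,\dots,\zeta_{N-1}$. With $b=a^2/\ell^2$, this gives
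$$r_Z\to\frac{\sum_{j\ge N}(-b)^j/j!}{\sum_{j\ge N}b^j/j!}.$$
As $N\to\infty$ the first term dominates each sum, so the absolute value of the ratio tends to one. $\square$

### A.4 Proof of Theorem 3.5

Let $N$ be the least integer with $N!\ge n$. By Stirling's formula, $N\sim\lambda_n$. Write $a\preceq b$ if $a\le C^Nb$ for all large $n$, where $C$ does not depend on $n$ or on the functions being estimated. Note that $C^N=n^{o(1)}$. We work on the event of Lemma A.1, except in Step 4, which is deterministic.

We truncate entire functions at a degree matched to the noise level, a standard device in stable extrapolation (Batenkov et al., 2019). We also use two classical inequalities. Each follows from its one-variable version (Ransford, 1995, Sections 5.5 and 4.3) by treating one coordinate at a time.

- *Bernstein–Walsh inequality.* For a fixed ball $B$ and compact $K\subset\mathbb C^d$, polynomials of degree at most $N$ satisfy $\|p\|_K\preceq\|p\|_B$. By Cauchy's estimate, also $\|\nabla p\|_K\preceq\|p\|_B$.
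- *Two-constants theorem.* Let $D$ be an open polydisc, $2D$ its concentric double, and $E\subset D$ a translate of a real cube. There is $\omega\in(0,1)$ such that $\|F\|_D\le\|F\|_E^\omega\|F\|_{2D}^{1-\omega}$ for all bounded holomorphic $F$ on $2D$.

**Step 1. Pass from the supremum norm to the sample.** Suppose that, on a fixed ball $B$, a function $F$ has Lipschitz constant $\preceq1$ and $\|F\|_B\succeq1$. Then $|F|\ge\|F\|_B/2$ on a dyadic cube inside $B$ of side at least $C^{-N}$. Lemma A.1 gives
$$\|F\mathbf 1_B\|_n\succeq1.\tag{3}$$
Applying this to normalised polynomials of degree at most $N$, with the Bernstein–Walsh inequality, yields
$$\|p\|_{\mathcal X}\preceq\|p\mathbf 1_B\|_n.\tag{4}$$

**Step 2. Separate two polynomials.** We claim that all real polynomials $q,p$ of degree at most $N$ satisfy
$$\|q\|_{\mathcal X}\preceq\|tq+p\|_n.\tag{5}$$

Under C1, $t$ equals a constant $t_1$ on the first ball, so (4) gives $\|t_1q+p\|_{\mathcal X}\preceq\|tq+p\|_n$. On the second ball, $|q|\le C(|tq+p|+|t_1q+p|)$. A second application of (4) proves (5).

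Under C2, normalise so that $\|q\|_{\mathcal X}+\|p\|_{\mathcal X}=1$, and put
$$F=\rho q+\kappa p,\qquad\tilde F=\rho q-\kappa p.$$
By the identity theorem, $\rho$ does not vanish identically on $B$. Shrink $B$ so that $\rho>0$ there.

The set $\Omega'=\Omega\setminus\{\rho^2=1\}$ is connected, being the complement of a proper analytic subset. Choose a loop in $\Omega'$ as follows. It starts at the centre of $B$, runs to a point near $z_0$, circles $z_0$ once in a complex line transverse to $\{\rho^2=1\}$, and returns along the same path. The function $1-\rho^2$ has winding number one on this loop. Continuation along it therefore takes $\kappa$ to $-\kappa$, and $F$ to $\tilde F$.

Cover the loop by a finite chain of overlapping polydiscs whose closed doubles lie in $\Omega'$. Let the chain begin and end with the same polydisc $D_0$, centred at the centre of $B$. The chain does not depend on $n$. On each doubled polydisc, the continued function is $\preceq1$ by the Bernstein–Walsh inequality. Both $B\cap D_0$ and each successive overlap contain a translate of a real cube. Repeated use of the two-constants theorem gives a fixed $\omega\in(0,1)$ with
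$$\|\tilde F\|_{D_0}\preceq\|F\|_B^\omega .$$
On a fixed ball $B'\subset B\cap D_0$, we have $2\rho q=F+\tilde F$ and $2\kappa p=F-\tilde F$. Hence
$$1\preceq\|q\|_{B'}+\|p\|_{B'}\preceq\|F\|_B+\|F\|_B^\omega,$$
and so $\|F\|_B\succeq1$. The Lipschitz constant of $F$ on $B$ is $\preceq1$, so (3) gives $\|F\|_n\succeq1$. Since $|F|\le|tq+p|$, this proves (5).

**Step 3. Prove (a).** Put $\varphi(x)=e^{-|x|^2/(2\ell^2)}$. The space $\mathcal H$ consists of the functions
$$f=\varphi\sum_\alpha a_\alpha x^\alpha,\qquad\|f\|_{\mathcal H}^2=\sum_\alpha a_\alpha^2\,\alpha!\,\ell^{2|\alpha|}<\infty\tag{6}$$
(Steinwart et al., 2006). Suppose $Q_n(f,g)\le1$. Let $q,p$ be the Taylor polynomials of degree $N$ of $f/\varphi$ and $g/\varphi$ at the origin. By Cauchy–Schwarz,
$$\|f/\varphi-q\|_{\mathcal X}^2\le\sum_{j>N}\frac{(d/\ell^2)^j}{j!}\preceq\frac1n,$$
and likewise for $g/\varphi-p$. Also $\|L(f,g)\|_n\le\sigma n^{-1/2}$.

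Because $t$ is bounded and $\varphi,\kappa$ are bounded away from zero, it follows that $\|tq+p\|_n\preceq n^{-1/2}$. Now (5) gives $\|q\|_{\mathcal X}\preceq n^{-1/2}$, and hence $\|f\|_{\mathcal X}\preceq n^{-1/2}$. Lemma 3.1 proves (a).

**Step 4. Prove (b).** Let $t$ be analytic near a point $x_0$ in the support of $P$. Put $J=\lfloor N/5\rfloor$. Let $T$ be the Taylor polynomial of $t$ at $x_0$ of degree $\lfloor\epsilon J\rfloor$, where $\epsilon\in(0,1)$ is chosen below. Define
$$q(x)=\Big(1-\frac{|x-x_0|^2}{2d}\Big)^J,\qquad p=-Tq,\qquad v=(\varphi q,\varphi p).$$

There are $r>0$ and $C$, independent of $\epsilon$, such that $|t-T|\le C2^{-\epsilon J}$ within distance $r$ of $x_0$, and $|t-T|\le C^{1+\epsilon J}$ on $\mathcal X$. We have $0<q\le1$ on $\mathcal X$, and $q\le e^{-Jr^2/(2d)}$ beyond distance $r$. For small enough fixed $\epsilon$ there is therefore $c_1>0$ with
$$\|Lv\|_{\mathcal X}\le Ce^{-c_1J}.$$

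The polynomials $q,p$ have degree at most $3J$, and the sums of their absolute coefficients are $\preceq1$. By (6), $\|v\|_{\mathcal H^2}^2\preceq(3J)!=n^{3/5+o(1)}$. Thus, for large $n$,
$$Q_n(v)\le n^{3/5+o(1)}+n_{\mathrm e}/\sigma^2+Cne^{-2c_1J}\le Cne^{-2c_1J}.$$
Every neighbourhood of $x_0$ has positive $P$-measure. Using a small enough one gives $P(\varphi q)\ge ce^{-c_1J/2}$. Lemma 3.1 now yields $V_n(P)\ge ce^{c_1J}/n$, which proves (b).

**Step 5. Prove (c).** We adapt the split into bias and noise used by Dimitriou et al. (2026b) for their Proposition 3.4. Let $w=(w_1,w_2)$ represent the functional $(f,g)\mapsto Pf$ in the inner product $Q_n$, so that $Q_n(w)=V_n(P)$. For any non-random $v=(f,g)\in\mathcal H^2$, Lemma 3.1 gives
$$\begin{aligned}m_n(P)-Pf=Q_n(\hat v-v,w)={}&-\langle v,w\rangle_{\mathcal H^2}+\sigma^{-2}\sum_i\{y_i-f(x_i)\}w_1(x_i)\\&+\sigma^{-2}\sum_j\{(\mu^\star-Lv)(X_j)+\varepsilon_j\}Lw(X_j).\end{aligned}$$
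By Cauchy–Schwarz and A2, its conditional second moment is at most
$$V_n(P)\Big[\|v\|_{\mathcal H^2}^2+\sigma^{-2}\sum_i\{y_i-f(x_i)\}^2+\sigma^{-2}n\|\mu^\star-Lv\|_{\mathcal X}^2+\sigma_\varepsilon^2/\sigma^2\Big].\tag{7}$$

Take $f/\varphi$ and $g/\varphi$ to be the Taylor polynomials of degree $J=\lfloor N/5\rfloor$ of the entire functions $f_0/\varphi$ and $g_0/\varphi$. By (6), $\|v\|_{\mathcal H^2}^2\le n^{1/5+o(1)}$. For every $R>1$ there is $C_R$ with
$$\|f-f_0\|_{\mathcal X}+\|g-g_0\|_{\mathcal X}\le C_RR^{-J}.$$
By (a), expression (7) is at most
$$C^N\big(n^{-4/5+o(1)}+n^{-\eta}+C_R^2R^{-2J}\big),$$
uniformly in $P$, with $C$ independent of $R$. This tends to zero once $R$ is large enough. Finally, $\sup_P|Pf-Pf_0|\to0$. $\square$

### A.5 Proof of Theorem 3.7

Since $\sup\rho<1$, the condition $\rho\in C^\beta$ implies $t\in C^\beta$. Choose $h=2^{-J}$ with $h\le n^{-1/(2s)}<2h$.

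**Step 1. Prove (a) and (b).** If $\beta>s$, then $t\in H^s(\mathcal X)$. This space is a Banach algebra because $s>d/2$, so Proposition 3.3(a) gives (a).

If $\beta<s$, extend $t$ to a compactly supported $C^\beta$ function on $\mathbb R^d$. Its Littlewood–Paley block at frequency $2^j$ is $O(2^{-j\beta})$ in both $L^2$ and $L^\infty$. The sum $t_h$ of the blocks with $j\le J$ therefore satisfies
$$\|t-t_h\|_{\mathcal X}\le Ch^\beta,\qquad\|t_h\|_{\mathcal H}\le Ch^{\beta-s}.$$
Hence
$$Q_n(1,-t_h)\le C\big(1+n_{\mathrm e}+h^{2\beta-2s}+nh^{2\beta}\big)\le Cn^{1-\beta/s}.$$
Since $P1=1$, Lemma 3.1 proves (b).

**Step 2. Construct the correlation in (c).** Take the Weierstrass function
$$W(\xi)=\sum_{j\ge0}2^{-j\beta}\cos(2\pi2^j\xi),$$
which lies in $C^\beta$ because $\beta$ is not an integer. Set $t(x)=t_0+\epsilon W(x^{(1)})$, where $x^{(1)}$ is the first coordinate and $t_0=\rho_0/\sqrt{1-\rho_0^2}$. For small $\epsilon>0$, the function $\rho=t/\sqrt{1+t^2}$ is a valid correlation, as close to $\rho_0$ in $C^\beta$ as we wish.

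For every $J\ge0$ and integer $z$,
$$W\{2^{-J}(z+\xi)\}=2^{-J\beta}\Big[W(\xi)+\sum_{i=1}^J2^{i\beta}\cos\{2\pi2^{-i}(z+\xi)\}\Big].\tag{8}$$
This identity shows that $W$ is not $C^\infty$ on any interval. If it were, (8) would make it smooth on $(0,2)$, and so everywhere by periodicity. That contradicts the polynomial decay of its nonzero Fourier coefficients.

**Step 3. Separate two polynomials locally.** We claim there are $c>0$ and an integer $l$, independent of $h$, with the following property. For every dyadic cube $I$ of side $h$ and all polynomials $q,p$ of degree at most $\lfloor s\rfloor$,
$$|tq+p|\ge ch^\beta\|q\|_I\quad\text{throughout some dyadic subcube of side }2^{-l}h.\tag{9}$$

Write the finite sum in (8) as its Taylor polynomial of degree $\lfloor\beta\rfloor$ at $\xi=0$ plus a remainder $R$. For each integer $r>\beta$,
$$|R^{(r)}|\le(2\pi)^r\sum_{i\ge1}2^{i(\beta-r)}<\infty.$$
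The lower derivatives of $R$ vanish at $0$, so integration bounds them on $[0,1]$. Thus, for all $z$ and $J$, the remainder lies in a fixed set
$$\mathcal R=\{R\in C^\infty[0,1]:\|R^{(r)}\|_{[0,1]}\le C_r\text{ for all }r\ge0\}.$$
This set is compact in $C[0,1]$ by the Arzelà–Ascoli theorem.

Rescale $I$ to the unit cube. By (8), $tq+p$ becomes $\epsilon h^\beta\{(W+R)q+\tilde p\}$, where $W$ and $R$ act on the first coordinate and $\tilde p$ is a polynomial of degree at most $2\lfloor s\rfloor$. With these degree bounds, the family
$$\{(W+R)q+\tilde p:\ R\in\mathcal R,\ \|q\|_{\mathcal X}+\|\tilde p\|_{\mathcal X}=1\}$$
is compact in $C(\mathcal X)$. It does not contain zero: otherwise $q\not\equiv0$, and $W=-R-\tilde p/q$ would be smooth on an interval. Its members are therefore equicontinuous, with supremum norms bounded away from zero. Homogeneity in $(q,\tilde p)$ gives (9).

**Step 4. Sum over cubes.** Suppose $Q_n(f,g)\le1$. We use the Bramble–Hilbert lemma, in its integer or fractional form (Dupont and Scott, 1980), with the Sobolev embedding. On each cube $I$ of side $h$, it gives a polynomial $q_I$ of degree at most $\lfloor s\rfloor$ such that
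$$\|f-q_I\|_I\le Ch^{s-d/2}|f|_{H^s(I)},$$
where $|\cdot|_{H^s(I)}$ is the top-order seminorm. Choose $p_I$ for $g$ in the same way, and put $e_I=\|f-q_I\|_I+\|g-p_I\|_I$. The squared seminorms on the cubes sum to at most the squared seminorm on $\mathcal X$, so $\sum_Ih^de_I^2\le Ch^{2s}$.

Apply Lemma A.1 with $1/(2s)<\gamma<1/d$. For large $n$, the subcube in (9) contains at least $cnh^d$ sample points. Averaging over these points gives
$$h^{2\beta}\|f\|_I^2\le C\Big\{\frac1{nh^d}\sum_{X_j\in I}(tf+g)(X_j)^2+e_I^2\Big\}.$$
Multiplying by $h^d$ and summing over $I$, we obtain
$$h^{2\beta}\|f\|_{L^2}^2\le C\big(\|tf+g\|_n^2+h^{2s}\big)\le C\big(n^{-1}+h^{2s}\big)\le Ch^{2s}.$$
If $P$ has a square-integrable density, then $(Pf)^2\le Ch^{2(s-\beta)}\le Cn^{-(1-\beta/s)}$. Lemma 3.1 proves (c). $\square$
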